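# A Short Proof of the Gaussian Feasibility Guarantee for Robust Conic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsimas and Sim introduced a tractable robust counterpart of an uncertain conic constraint. For independent standard normal perturbations and a Euclidean uncertainty set of radius $\Omega$, they bounded the violation probability of a robust solution by $\tau e^{(1-\tau^2)/2}$, where $\tau=\Omega/\alpha>1$ and $\alpha$ is a norm-equivalence constant. We give a self-contained proof that **(a)** obtains the Gaussian estimate from one density comparison and Markov's inequality, without diagonalization, exponential moments, Jensen's inequality or optimization of parameters, and **(b)** yields the smaller bound $e^{(1-\tau^2)/2}$ under the same hypotheses. The proof adapts a classical truncation for sums of dependent random variables. It covers every finite-dimensional closed, convex, pointed cone with nonempty interior.

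**Key words.** Robust Optimization – Conic Optimization – Chance Constraints – Gaussian Tail Bounds

## 1. Introduction

Consider a problem with a randomly perturbed constraint,

$$\max\{c'x:\ f(x,\tilde D)\ge0,\ x\in X\}. \tag{1}$$

Bertsimas and Sim [1] replace this constraint by a deterministic one, governed by a safety parameter $\Omega$. Their main theorem [1, Theorem 2], extended to general cones in [1, Theorem 4], measures the protection obtained. With independent standard normal perturbations and a Euclidean uncertainty set, every robust solution satisfies

$$\mathrm P\big(f(x,\tilde D)<0\big)\le \tau\,e^{(1-\tau^2)/2},\qquad \tau=\Omega/\alpha>1, \tag{2}$$

where $\alpha$ compares a norm attached to the constraint with the Euclidean norm.

The substance of (2) is a bound on $\mathrm P(\|Y\|_2^2>\tau^2\,\mathrm E\|Y\|_2^2)$ for a centered Gaussian vector $Y$ with arbitrary covariance. The following methods bear on this question.

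1. **Diagonalization.** The proof in [1] diagonalizes a Gram matrix and uses rotation invariance to factor an exponential moment. It applies Jensen's inequality to each factor, chooses two parameters, and finally removes a ratio of eigenvalues from the exponent.

2. **Convexity of the exponential.** Jensen's inequality can instead be applied to the whole sum, as is done in trace estimation by Roosta-Khorasani and Ascher [10] and by Bujanović and Kressner [3]. This is the shortest earlier route to (2) that we know, and Remark 1 writes it out for comparison. It still requires an exponential moment and a minimization.

3. **Concentration and extremal theorems.** The usual Gaussian concentration inequality [2, Theorem 5.6] gives $e^{-(\tau-1)^2/2}$, which is weaker than (2). Székely and Bakirov [11] determine the exact worst-case tail. Their result is sharper than both (2) and our bound, but its proof is much longer; see Hallman [5] for an account of the technique.

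4. **Sums with arbitrary dependence.** Bounding a sum through the excess of each term over a threshold is a classical device; see Meilijson and Nádas [7] and Embrechts and Puccetti [4]. The same excess function underlies conditional value-at-risk [9] and its use for chance constraints [8]. The closest statement to ours is Mattner's result on geometric means of p-values [6], which Vovk and Wang [12] extend to general weighted means. It says that an average of standard exponential variables, however dependent, exceeds $1+a$ with probability at most $e^{-a}$.

We take the fourth route. The truncation is borrowed from that literature. Our contribution is to observe that, applied to the coordinates of $Y$ and combined with a one-line comparison of densities, it proves (2) without the leading factor $\tau$. The whole Gaussian argument is Proposition 2. We also prove all the deterministic facts needed, so no result of [1] is assumed.

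Section 2 sets up the model, and Section 3 derives its tractable form. Section 4 proves the guarantee, Section 5 treats general cones, and Section 6 summarizes.

## 2. The robust model

The model in this section and the reformulations in the next are those of [1]. All spaces are finite-dimensional. We write $\|\cdot\|_2$ for the norm induced by an inner product (the Frobenius norm for matrices), and $q^+=\max\{q,0\}$.

### 2.1. Uncertain data

For a finite index set $N$ and random variables $\tilde z_j$, the data are

$$\tilde D=D^0+\sum_{j\in N}\Delta D^j\,\tilde z_j. \tag{3}$$

### 2.2. Norms for the uncertainty set

Fix $\Omega>0$ and an *absolute* norm $\|\cdot\|$ on $\mathbb R^{N}$, that is, one that is unchanged when each coordinate is replaced by its absolute value. Its dual is $\|s\|^*=\max\{s'u:\|u\|\le1\}$.

### 2.3. Constraint functions

**Assumption 1.** *For each $x$, the real-valued function $f(x,\cdot)$ is concave and positively homogeneous.*

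It follows that $f(x,0)=0$ and

$$f(x,A+B)\ge f(x,A)+f(x,B). \tag{4}$$

Taking $B=-A$ shows that

$$g(x,A):=\max\{-f(x,A),\,-f(x,-A)\}\ge0.$$

**Assumption 2.** *There are a Euclidean space $\mathcal R$, a norm $\|\cdot\|_g$ on $\mathcal R$, and linear maps $\mathcal H(x,\cdot)$ into $\mathcal R$ such that $g(x,A)=\|\mathcal H(x,A)\|_g$ for every $A$ in the span of the $\Delta D^j$.*

Propositions 1 and 3 verify both assumptions for every class of constraints treated in [1]. Under Assumption 2, choose $\alpha_1,\alpha_2>0$ with

$$\frac{1}{\alpha_1}\|r\|_g\le\|r\|_2\le\alpha_2\|r\|_g\qquad(r\in\mathcal R), \tag{5}$$

and put $\alpha=\alpha_1\alpha_2$.

## 3. The robust counterpart and its tractability

The robust counterpart of the constraint in (1) is

$$f(x,D^0)+\min_{\substack{v,w\ge0\\ \|v+w\|\le\Omega}}\ \sum_{j\in N}\big\{f(x,\Delta D^j)v_j+f(x,-\Delta D^j)w_j\big\}\ge0. \tag{6}$$

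### 3.1. An explicit form

**Theorem 1** ([1, Theorem 1]). *Suppose Assumption 1 holds, and let $s_j=g(x,\Delta D^j)$. Each of the following is equivalent to (6).*

**(a)** $f(x,D^0)\ge\Omega\|s\|^*$.

**(b)** *There are $y\in\mathbb R$ and $t\in\mathbb R^N$ with*

$$f(x,D^0)\ge\Omega y,\qquad f(x,\pm\Delta D^j)+t_j\ge0\ \ (j\in N),\qquad \|t\|^*\le y.$$

*Proof.* Choose $u$ with $\|u\|\le1$ and $s'u=\|s\|^*$. Since $s\ge0$ and the norm is absolute, we may take $u\ge0$.

(a) The sum in (6) is at least $-s'(v+w)\ge-\Omega\|s\|^*$. Equality is attained by taking $(v_j,w_j)=(\Omega u_j,0)$ when $s_j=-f(x,\Delta D^j)$, and $(v_j,w_j)=(0,\Omega u_j)$ otherwise.

(b) The middle constraints say that $t\ge s$. Hence $y\ge\|t\|^*\ge t'u\ge s'u=\|s\|^*$, which gives (a). Conversely, given (a), take $t=s$ and $y=\|s\|^*$. □

### 3.2. The standard conic constraints

**Proposition 1.** *The following constraints can be written as $f(x,D)\ge0$ so that Assumptions 1 and 2 hold, with the stated constants in (5).*

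**(a)** *Linear (LP): $\alpha_1=\alpha_2=1$.*

**(b)** *Second order cone (SOCP): $\alpha_1=\sqrt2$ and $\alpha_2=1$. If the right-hand side is certain, $\alpha_1=\alpha_2=1$.*

**(c)** *Convex quadratic (QCQP): $\alpha_1=\sqrt2$ and $\alpha_2=1$.*

**(d)** *Semidefinite (SDP) of order $m$: $\alpha_1=1$ and $\alpha_2=\sqrt m$.*

*Proof.* In each case $f$ is a concave, positively homogeneous function of a linear image $r=\mathcal H(x,D)$ of the data, so Assumption 1 holds.

(a) For $a'x\ge b$, take $f=r=a'x-b$. Then $g=|r|$.

(b) For $\|Ax+b\|_2\le c'x+d$, take $r=(r_1,r_0)=(Ax+b,\ c'x+d)$ and $f=r_0-\|r_1\|_2$. Then $g=\|r_1\|_2+|r_0|$, which lies between $\|r\|_2$ and $\sqrt2\|r\|_2$. If $c$ and $d$ are certain, then $r_0$ vanishes on the span of the perturbations, and Assumption 2 holds with $\mathcal H=r_1$ and the Euclidean norm.

(c) For $\|Ax\|_2^2+b'x+c\le0$, add a certain data entry $d=1$, and use the formulas for $f$ and $g$ in (b) with

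$$r_1=\Big(Ax,\ \frac{d+b'x+c}{2}\Big),\qquad r_0=\frac{d-b'x-c}{2}.$$

At $d=1$ we have $\|r_1\|_2^2-r_0^2=\|Ax\|_2^2+b'x+c$, and the quadratic constraint forces $r_0>0$. It is therefore equivalent to $f\ge0$.

(d) For $\sum_iA_ix_i\succeq B$, take $r=\sum_iA_ix_i-B$ and $f=\lambda_{\min}(r)$. Then $g=\max_k|\lambda_k(r)|$ is the spectral norm, while $\|r\|_2^2=\sum_{k=1}^m\lambda_k(r)^2$. □

## 4. Probabilistic guarantees

The following estimate contains all the probability we need. It permits dependence among the variables, so we can apply it in any orthonormal basis.

**Proposition 2.** *Let $Y_1,\dots,Y_k$ be centered normal variables, not necessarily independent, with variances $\sigma_i^2$, and let $\sigma^2=\sum_i\sigma_i^2$. For every $a\ge0$,*

$$\mathrm P\Big(\sum_iY_i^2>(1+a)\sigma^2\Big)\le e^{-a/2}.$$

*Proof.* The case $\sigma=0$ is trivial, so assume $\sigma>0$. The square $W$ of a standard normal variable has mean $1$ and density $p(q)=e^{-q/2}/\sqrt{2\pi q}$ on $q>0$. Since $p(q+a)\le e^{-a/2}p(q)$,

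$$\mathrm E(W-a)^+=\int_0^\infty q\,p(q+a)\,dq\le e^{-a/2}\,\mathrm EW=e^{-a/2}. \tag{7}$$

Each $Y_i^2$ is distributed as $\sigma_i^2W$, so Markov's inequality gives

$$\mathrm P\Big(\sum_i(Y_i^2-a\sigma_i^2)>\sigma^2\Big)\le\frac1{\sigma^2}\,\mathrm E\sum_i(Y_i^2-a\sigma_i^2)^+=\mathrm E(W-a)^+\le e^{-a/2}.\qquad\square$$

We can now prove the main theorem.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $x$ satisfies (6). Put*

$$r_j=\mathcal H(x,\Delta D^j),\qquad s_j=\|r_j\|_g,\qquad Y=\sum_{j\in N}r_j\tilde z_j.$$

**(a)** *For any distribution of $\tilde z$,*

$$\mathrm P\big(f(x,\tilde D)<0\big)\le\mathrm P\big(\|Y\|_g>\Omega\|s\|^*\big).$$

**(b)** *If the norm in (6) is Euclidean, so that $\|s\|^*=\|s\|_2$, and if $\tilde z\sim\mathcal N(0,I)$ and $\Omega>\alpha$, then*

$$\mathrm P\big(\|Y\|_g>\Omega\|s\|_2\big)\le\sqrt e\,\exp\Big(-\frac{\Omega^2}{2\alpha^2}\Big)<\frac{\sqrt e\,\Omega}{\alpha}\exp\Big(-\frac{\Omega^2}{2\alpha^2}\Big). \tag{8}$$

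Part (a), together with the last bound in (8), is Theorem 2 of [1].

*Proof.* (a) By (4), Theorem 1(a), the inequality $f\ge-g$, and Assumption 2,

$$f(x,\tilde D)\ge f(x,D^0)+f\Big(x,\sum_j\Delta D^j\tilde z_j\Big)\ge\Omega\|s\|^*-\|Y\|_g.$$

(b) In any orthonormal basis of $\mathcal R$, the coordinates of $Y$ are centered normal, and their variances add up to $\sigma^2=\sum_j\|r_j\|_2^2$. By (5), $\sigma\le\alpha_2\|s\|_2$ and $\|Y\|_g\le\alpha_1\|Y\|_2$. The event in (8) therefore implies $\|Y\|_2>(\Omega/\alpha)\sigma$. Apply Proposition 2 with $a=\Omega^2/\alpha^2-1$. The last inequality in (8) holds because $\Omega>\alpha$. □

*Remark 1.* For comparison, here is the second method of the introduction in the shortest form we know. The variable $Q=\|Y\|_2^2/\sigma^2$ is a convex combination of variables distributed as $W$. Hence, for $0<\theta<1/2$,

$$\mathrm P(Q>\tau^2)\le e^{-\theta\tau^2}\,\mathrm Ee^{\theta Q}\le e^{-\theta\tau^2}\,\mathrm Ee^{\theta W}=\frac{e^{-\theta\tau^2}}{\sqrt{1-2\theta}}.$$

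The minimum, attained at $\theta=(1-\tau^{-2})/2$, is the bound in (2). Besides Markov's inequality, this argument needs Jensen's inequality, the evaluation of an exponential moment, and a minimization. Proposition 2 replaces these three steps by (7), which uses only that $q^{-1/2}$ decreases and that $\mathrm EW=1$. The exponential method also cannot remove the factor $\tau$, since the minimum above is its exact output when $Q=W$.

*Remark 2.* Our bound can be inverted in closed form. In the setting of Theorem 2(b), for $0<\epsilon<1$, the choice

$$\Omega=\alpha\sqrt{1+2\ln(1/\epsilon)} \tag{9}$$

keeps the violation probability at most $\epsilon$. For $\epsilon=10^{-2}$ this is about $3.20\,\alpha$, against about $3.57\,\alpha$ from (2). Like (2), the bound ignores the spectrum of the covariance of $Y$. We do not pursue the spectrum-dependent refinement discussed in [1, Remark 1].

## 5. General cones

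Let $K$ be a closed, convex, pointed cone with nonempty interior in a Euclidean space $\mathcal R\ne\{0\}$. Write $S\succeq_KT$ when $S-T\in K$, and consider the constraint

$$\mathcal A(x,D):=\sum_iA_ix_i-B\succeq_K0,\qquad D=(A_1,\dots,A_n,B).$$

Following [1], fix $V$ in the interior of $K$ and define

$$\lambda(S)=\max\{\theta:S\succeq_K\theta V\},\qquad f(x,D)=\lambda(\mathcal A(x,D)),$$

$$\|S\|_{K,V}=\min\{y:\ yV\succeq_KS\succeq_K-yV\}.$$

**Proposition 3.** *The function $\lambda$ is well defined and finite, and*

$$\lambda(S)\ge\theta\iff S\succeq_K\theta V. \tag{10}$$

*Assumptions 1 and 2 hold with $\mathcal H=\mathcal A$ and $\|\cdot\|_g=\|\cdot\|_{K,V}$.*

*Proof.* The set $\{\theta:S-\theta V\in K\}$ is closed and contains every number below any of its elements. It is nonempty, because $V+S/k\in K$ for large $k$. It is also bounded above. Otherwise, dividing by $\theta\to\infty$ would give $-V\in K$, hence $V=0$ and $K=\mathcal R$, contradicting pointedness. Thus the maximum exists and (10) holds.

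Scaling and adding cone inequalities shows that $\lambda$ is positively homogeneous and superadditive. Since $\mathcal A(x,\cdot)$ is linear, Assumption 1 follows. By (10),

$$\|S\|_{K,V}=\max\{-\lambda(S),-\lambda(-S)\}.$$

This function is even and sublinear, and it vanishes only on $K\cap(-K)=\{0\}$. It is therefore a norm, and the identity gives Assumption 2. □

The best constants in (5) have product

$$\alpha_{K,V}=\Big(\max_{\|S\|_2=1}\|S\|_{K,V}\Big)\Big(\max_{\|S\|_{K,V}=1}\|S\|_2\Big).$$

We obtain Theorem 4 of [1], again without the leading factor in the probability bound.

**Theorem 3.** *Let $K$, $V$ and $f$ be as above.*

**(a) (Tractability)** *Constraint (6) holds if and only if there are $y\in\mathbb R$ and $t\in\mathbb R^N$ with*

$$\mathcal A(x,D^0)\succeq_K\Omega yV,\qquad t_jV\succeq_K\mathcal A(x,\Delta D^j)\succeq_K-t_jV\ \ (j\in N),\qquad\|t\|^*\le y.$$

**(b) (Probabilistic guarantee)** *If $x$ satisfies (6) for the Euclidean norm, $\tilde z\sim\mathcal N(0,I)$ and $\Omega>\alpha_{K,V}$, then*

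$$\mathrm P\big(\mathcal A(x,\tilde D)\notin K\big)\le\sqrt e\,\exp\Big(-\frac{\Omega^2}{2\alpha_{K,V}^2}\Big).$$

*Proof.* For (a), rewrite Theorem 1(b) using (10). For (b), note from (10) that $\mathcal A(x,\tilde D)\notin K$ exactly when $f(x,\tilde D)<0$, and apply Theorem 2. □

## 6. Conclusions

For independent standard normal perturbations, a Euclidean uncertainty set and $\Omega>\alpha$, we have shown the following.

**(a)** The feasibility guarantee of Bertsimas and Sim, for the standard constraints and for general cones, follows from the scalar inequality $\mathrm E(W-a)^+\le e^{-a/2}$ and one use of Markov's inequality.

**(b)** The same argument removes the factor $\Omega/\alpha$ from their bound and gives the explicit rule (9) for choosing $\Omega$.
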